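\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\N}{\mathcal N}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\pf}[1][Proof]{\par\noindent\textbf{#1:} }
\newcommand{\epf}{\hfill$\square$\par\medskip}

\begin{document}

\title{\bf A Single Efficient Estimator That Is Minimax at Every Level of Contamination in One-Parameter Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust estimators, such as the minimum $S$-divergence estimators, have tuning parameters that trade efficiency at the model for protection against outliers. The right trade appears to depend on the unknown proportion of contamination. We show that in one-parameter models no trade is needed when accuracy is measured by the error guaranteed with high probability. In every one-parameter exponential family, and for every prescribed error exponent, one estimator matches the best procedure that knows the contamination level, simultaneously at all levels below $1/2$. In every regular one-parameter discrete model, one fully efficient estimator attains the local minimax error at all small levels, up to a factor arbitrarily close to one. Both results come from an exchange inequality for gross-error neighborhoods.
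\end{abstract}

\section{Introduction}

Minimizing a density-based divergence is one of the standard routes to a robust parametric estimator. A large class of such estimators comes from the $S$-divergence of Ghosh et al.~(2017),
$$
S_{(\alpha,\lambda)}(g,f)=\frac1A\int f^{1+\alpha}-\frac{1+\alpha}{AB}\int f^Bg^A+\frac1B\int g^{1+\alpha},
$$
where $A=1+\lambda(1-\alpha)$ and $B=1+\alpha-A$. For a discrete model $\{f_\theta\}$, the minimum $S$-divergence estimator (MSDE) takes $g$ to be the vector $r_n$ of relative frequencies. Ghosh (2015) found that its limit distribution at the model depends only on $\alpha$, and tabulated the efficiency that is given up for robustness. That paper leaves open how to tune the estimator when one does not know how contaminated the data are.

The same difficulty runs through the classical optimality theory. Let $X_1,\dots,X_n$ be independent, with a common distribution $G$ in the gross-error neighborhood
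$$
\N(\theta,\epsilon)=\{(1-\epsilon)F_\theta+\epsilon H:\ H\mbox{ any distribution on the sample space}\}.
$$
Suppose that an estimator behaves like $\theta+n^{-1}\sum_i\varphi(X_i)$. To first order, the shortest interval that contains its error with high probability $1-\delta$, for all such $G$, has length
\begin{equation}\label{EQ:line}
2\eta\,\sd(\varphi)+\epsilon\,(\sup\varphi-\inf\varphi),\qquad \eta=\sqrt{2\log(1/\delta)/n}.
\end{equation}
The score function minimizes the first term and its sign minimizes the second. The best compromise is a clipped score (Hampel et al., 1986). Huber (1968) and Rieder (1980) showed that clipped scores are minimax for this interval criterion among all estimators, and Chan et al.~(2024) studied a large deviation version. In these results the clipping depends on $\epsilon$. Rieder et al.~(2008) computed what asymptotically linear estimators lose in mean squared error when $\epsilon$ is unknown. Roy et al.~(2026) derived a frontier between variance and breakdown point for a class of divergences containing the $S$-divergences.

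Several results soften this conflict. The median has minimax bias for every $\epsilon$ (Huber, 1964), but it is inefficient. Minimum disparity estimators are efficient and resist remote outliers (Beran, 1977; Lindsay, 1994). Lepski-type selection adapts to $\epsilon$ up to a constant factor (Dalalyan and Minasyan, 2022), and Jain et al.~(2022) obtained the factor 2, which is the best possible for a generic reduction. For the mean of a distribution with finite variance, Lee et al.~(2025) combine the sharp constant at $\epsilon=0$ with the right order for $\epsilon>0$.

In this paper we show that, in one-parameter models, the factor is 1. For a given high confidence level, a single estimator is as accurate as the maximum likelihood estimator (MLE) on clean data, and as accurate at each $\epsilon$ as the minimax estimator built for that $\epsilon$. To our knowledge this is new even for the normal mean. The key is an exchange inequality, Lemma \ref{LEM:exchange}, which shows that the demands of different contamination levels are compatible.

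Some of our tools are borrowed. The least favorable pairs are those of Huber (1965). Estimation by binary search goes back to Donoho and Liu (1991). Cai and Low (2005) used a modulus between two classes to study adaptation, and Juditsky and Nemirovski (2020) combined pairwise tests and estimators by minima and maxima. We count sign changes as in Karlin (1968), and the passage from a single-crossing property to the absence of cycles is familiar from mechanism design (Rochet, 1987).

Section \ref{SEC:div} proves the exchange inequality. Section \ref{SEC:est} constructs the estimator for exponential families, with finite-sample bounds. Section \ref{SEC:asymp} treats general discrete models. Section \ref{SEC:tuning} returns to the MSDE and its tuning, and Section \ref{SEC:concl} concludes. Throughout, $[z]_a^b=\min\{\max(z,a),b\}$ and $z_+=\max(z,0)$.

\section{The Chernoff Divergence between Contamination Neighborhoods}\label{SEC:div}

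In this section and the next, the model is an exponential family
$$
f_\theta(x)=\exp\{\theta t(x)-\Lambda(\theta)\},\qquad\theta\in\Theta,
$$
with respect to some measure, discrete or not. Here $\Theta$ is an open interval and $t$ is not almost surely constant. Recall that $t$ is stochastically increasing in $\theta$.

The Chernoff divergence is $\Ch(g,g')=-\log\inf_{0<\nu<1}\int g^{1-\nu}(g')^\nu$. By the theorem of Chernoff (1952), the least sum of the two error probabilities in testing $g$ against $g'$ from $n$ observations is $\exp\{-n\,\Ch(g,g')+o(n)\}$. For two hypotheses $\xi=(\theta,\epsilon)$ and $\zeta=(\theta',\epsilon')$ with $\theta<\theta'$, define
$$
C(\xi,\zeta)=\inf\{\Ch(g,g'):\ G\in\N(\theta,\epsilon),\ G'\in\N(\theta',\epsilon')\}.
$$
We write $C_\epsilon(\theta,\theta')$ when $\epsilon'=\epsilon$. Unless stated otherwise, the levels in this section lie in $(0,1)$.

Put $\Delta=\theta'-\theta$, and define $b$, $a$ and $t_0$ by
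\begin{equation}\label{EQ:ab}
(1-\epsilon)E_\theta\, e^{\Delta(t-b)_+}=1,\quad
(1-\epsilon')E_{\theta'}\,e^{\Delta(a-t)_+}=1,\quad
(1-\epsilon')f_{\theta'}=(1-\epsilon)f_\theta\, e^{\Delta(t-t_0)}.
\end{equation}
Each expectation is continuous, and is strictly monotone in its threshold wherever it exceeds one. So the solutions are unique and continuous in $(\xi,\zeta)$. The events $\{t>b\}$ and $\{t<a\}$ have positive probability.

With $t_0$ in place of $b$ and $a$, the left sides of the first two equations both equal
$$
m_0=\int\max\{(1-\epsilon)f_\theta,\ (1-\epsilon')f_{\theta'}\}.
$$
If $m_0\le1$, the neighborhoods intersect and $C=0$. This is the case whenever $\epsilon+\epsilon'\ge1$. If $m_0>1$, then $a<t_0<b$, and Huber's least favorable pair is
$$
g=(1-\epsilon)f_\theta\, e^{\Delta(t-b)_+},\qquad g'=(1-\epsilon')f_{\theta'}\,e^{\Delta(a-t)_+},\qquad
\ell=\log\frac{g'}{g}=\Delta\big([t]_a^b-t_0\big).
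$$
We regard $\ell$ as a function of $t$. The function $M(\nu)=\int g\,e^{\nu\ell}$ is strictly convex with $M(0)=M(1)=1$. It therefore has a unique minimizer $\mu\in(0,1)$, which is continuous in $(\xi,\zeta)$.

\begin{lemma}\label{LEM:basic}
\begin{enumerate}
\item If $m_0>1$, then $e^{-C}=M(\mu)<1$. The sum $L=\sum_i\ell(t(X_i))$ satisfies $P_G(L\ge0)\le e^{-nC}$ for all $G\in\N(\vartheta,\epsilon)$ with $\vartheta\le\theta$, and $P_G(L\le0)\le e^{-nC}$ for all $G\in\N(\vartheta,\epsilon')$ with $\vartheta\ge\theta'$.
\item $C$ is continuous, nonincreasing in $\theta,\epsilon,\epsilon'$, and nondecreasing in $\theta'$.
\item Where $C>0$, it is continuously differentiable, with $\partial_\epsilon C<0$, $\partial_{\epsilon'}C<0$ and
$$
R(\xi,\zeta):=-\frac{\partial_\theta C}{\partial_\epsilon C}=(1-\epsilon)\left\{\frac{E_\theta[t\,w(t)]}{E_\theta[w(t)]}-\Lambda'(\theta)\right\},\qquad
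w(z)=1-e^{-\mu\Delta(b-[z]_a^b)}.
$$
\item $C_\epsilon(\theta,\theta')\uparrow C_0(\theta,\theta')$ as $\epsilon\downarrow0$.
\end{enumerate}
\end{lemma}
\pf For a bounded nondecreasing function $\phi$ of $t$ and $\nu\in(0,1)$, put
$$
U=(1-\epsilon)E_\theta e^{\nu\phi}+\epsilon\sup e^{\nu\phi},\qquad
V=(1-\epsilon')E_{\theta'}e^{(\nu-1)\phi}+\epsilon'\sup e^{(\nu-1)\phi}.
$$
H\"older's inequality, applied to any members of the two neighborhoods, gives
\begin{equation}\label{EQ:dual}
e^{-C}\le U^{1-\nu}V^\nu .
\end{equation}
The contaminating part of $g$ lies where $\ell$ is largest, and that of $g'$ lies where $\ell$ is smallest. So the choice $(\phi,\nu)=(\ell,\mu)$ gives $U=V=M(\mu)=e^{-\Ch(g,g')}\le e^{-C}$, and (\ref{EQ:dual}) is then an equality.

Now $U$ is nondecreasing in $\theta$ and $V$ is nonincreasing in $\theta'$. This gives part 1, by Markov's inequality, and the monotonicity of $C$ in $\theta$ and $\theta'$. Monotonicity in the levels holds because the neighborhoods are nested. Continuity is clear where $m_0\ne1$. At $m_0=1$ we have $a=b$, and continuity follows from $0\le C\le\Delta(b-a)_+$.

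The minimizer $(\ell,\mu)$ of the right side of (\ref{EQ:dual}) is continuous in $(\xi,\zeta)$, in the supremum norm. The gradient of that side in $(\xi,\zeta)$ is jointly continuous in all arguments. By the envelope theorem, $e^{-C}$ is continuously differentiable and may be differentiated with $(\ell,\mu)$ held fixed. Part 3 then follows from
$$
U=(\sup e^{\mu\ell})\{1-(1-\epsilon)E_\theta w\}
$$
and the analogous formula for $V$.

For part 4, take $\phi=[\log(f_{\theta'}/f_\theta)]_{-k}^k$ in (\ref{EQ:dual}). Let $\epsilon\to0$, then let $k\to\infty$, and minimize over $\nu$. \epf

The number $R$ is the slope $d\epsilon/d\theta$ of a level curve of $C(\cdot,\zeta)$. The next lemma compares these slopes for two alternatives that are equally hard to tell from $\xi$.

\begin{lemma}\label{LEM:cross}
Let $\xi=(\theta,\epsilon)$ and $\zeta_i=(\theta_i',\epsilon_i')$ with $\theta<\theta_1'<\theta_2'$. If $C(\xi,\zeta_1)=C(\xi,\zeta_2)>0$, then $R(\xi,\zeta_1)\le R(\xi,\zeta_2)$.
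\end{lemma}
\pf Attach the index $i$ to the quantities belonging to $(\xi,\zeta_i)$. We have $\Delta_2>\Delta_1$, so the first equation in (\ref{EQ:ab}) gives $b_2>b_1$. We will show that $a_2>a_1$ and $\mu_2\ge\mu_1$.

Let $Z$ equal $b_2$ with probability $\epsilon$, and otherwise have the distribution of $t$ under $f_\theta$. Then $M_i(\nu)=Ee^{\nu\ell_i(Z)}$ for both $i$. Define
$$
D(v)=P(\ell_2(Z)>v)-P(\ell_1(Z)>v),\qquad \Phi(\nu)=\int e^{\nu v}D(v)\,dv=\frac{M_2(\nu)-M_1(\nu)}{\nu}.
$$
The function $D$ has bounded support. Since $M_1(1)=M_2(1)$ and $\min M_1=\min M_2$,
\begin{equation}\label{EQ:Phi}
\Phi(1)=0,\qquad\Phi(\mu_2)\le0\le\Phi(\mu_1),
\end{equation}
and the inequalities are strict if $\mu_1\neq\mu_2$.

Put $d=\ell_2-\ell_1$. If $D(v)\ne0$, there is a point $z_v$ at which $d$ has the sign of $D(v)$ and
$$
\min_i\ell_i(z_v)\le v<\max_i\ell_i(z_v).
$$
Suppose that $v<v'$ and $D(v)D(v')<0$. The $\ell_i$ that is smaller at $z_v$ is larger at $z_{v'}$. It satisfies $\ell_i(z_v)\le v<v'<\ell_i(z_{v'})$, and so $z_v<z_{v'}$. Hence every alternating sequence of signs taken by $D$ is also taken by $d$, in the same order.

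Suppose first that $a_2\le a_1$. Then $d$ is nondecreasing, so there is a $v_0$ with $(v-v_0)D(v)\ge0$ for all $v$. The two events defining $D(v)$ are nested, which gives $\int|D|=E|d(Z)|$. This is positive, because $d(z)<d(b_2)$ for $z<a_1$ and so $d(Z)$ is not constant. Using $\Phi(1)=0$, we get
$$
e^{-\mu_1v_0}\Phi(\mu_1)=\int\left\{e^{\mu_1(v-v_0)}-e^{v-v_0}\right\}D(v)\,dv<0,
$$
which contradicts (\ref{EQ:Phi}). Thus $a_2>a_1$.

Suppose next that $\mu_2<\mu_1$. Then $\Phi(\mu_2)<0$, so the set $\{D<0\}$ has positive measure. Let $v_1<v_2$ be its infimum and supremum. The function $d$ is nonincreasing to the left of $a_2$ and nondecreasing to the right, so it does not take the signs $-,+,-$ in that order. Hence $D\le0$ on $(v_1,v_2)$, while $D\ge0$ outside $[v_1,v_2]$.

Put $p=(\mu_1-\mu_2)/(1-\mu_2)\in(0,1)$. Let $A_0+A_1y$ be the chord of the concave function $y^p$ through the points $y=e^{(1-\mu_2)v_i}$, $i=1,2$. Then $A_0>0$, and
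$$
e^{\mu_1v}-A_0e^{\mu_2v}-A_1e^{v}
$$
is nonnegative on $[v_1,v_2]$ and nonpositive outside. Integrating against $D$ gives $\Phi(\mu_1)\le A_0\Phi(\mu_2)<0$, again a contradiction. Thus $\mu_2\ge\mu_1$.

Finally, put $\kappa_i=\mu_i\Delta_i$, so that $\kappa_2>\kappa_1$. For almost every $z<b_1$,
$$
-\frac{d}{dz}\log w_i(z)=\mathbf 1\{z>a_i\}\,\frac{\kappa_i}{e^{\kappa_i(b_i-z)}-1}.
$$
The right side is nonincreasing in each of $a_i$, $b_i$ and $\kappa_i$. So $w_2/w_1$ is nondecreasing on $(-\infty,b_1)$, and $w_1$ vanishes from $b_1$ on. The distribution of $t$ weighted by $w_2$ therefore dominates the one weighted by $w_1$ in the likelihood ratio order. Its mean is at least as large, and Lemma \ref{LEM:basic}(3) completes the proof. \epf

Fix $c>0$, and write $\xi\prec\zeta$ if $\theta<\theta'$ and $C(\xi,\zeta)>c$. We now prove the exchange inequality.

\begin{lemma}\label{LEM:exchange}
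Let $\xi_i=(\theta_i,\epsilon_i)$ and $\zeta_i=(\theta_i',\epsilon_i')$, with $\epsilon_1\le\epsilon_2$ and $\epsilon_1'\le\epsilon_2'$. If $\xi_1\prec\zeta_1$ and $\xi_2\prec\zeta_2$, then $\xi_1\prec\zeta_2$ or $\xi_2\prec\zeta_1$.
\end{lemma}
\pf If $\theta_1\le\theta_2$ or $\theta_1'\ge\theta_2'$, this follows from Lemma \ref{LEM:basic}(2). So let $\theta_2<\theta_1<\theta_1'<\theta_2'$. By Lemma \ref{LEM:basic}, for each $\vartheta\in[\theta_2,\theta_1]$ there are unique $h_1(\vartheta)\in(\epsilon_1,1)$ and $h_2(\vartheta)\in[\epsilon_1',1)$ such that $\xi(\vartheta)=(\vartheta,h_1(\vartheta))$ and $\zeta(\vartheta)=(\theta_2',h_2(\vartheta))$ satisfy
$$
C(\xi(\vartheta),\zeta_1)=C(\xi(\vartheta),\zeta(\vartheta))=c.
$$
The implicit function theorem gives $dh_1/d\vartheta=R(\xi(\vartheta),\zeta_1)$, and then
$$
\frac{dh_2}{d\vartheta}=\frac{\partial_\epsilon C}{\partial_{\epsilon'}C}\,\big\{R(\xi(\vartheta),\zeta(\vartheta))-R(\xi(\vartheta),\zeta_1)\big\},
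$$
with the partial derivatives taken at $(\xi(\vartheta),\zeta(\vartheta))$. By Lemma \ref{LEM:cross}, $h_2$ is nondecreasing.

Suppose that $\xi_2\not\prec\zeta_1$. Then $h_1(\theta_2)\le\epsilon_2$, so $\xi(\theta_2)\prec\zeta_2$. This means that $\epsilon_2'<h_2(\theta_2)$. Hence $\epsilon_2'<h_2(\theta_1)$, that is, $\xi(\theta_1)\prec\zeta_2$. Since $\epsilon_1<h_1(\theta_1)$, we obtain $\xi_1\prec\zeta_2$. \epf

\section{The Estimator for Exponential Families}\label{SEC:est}

Call a triple $(\theta,\theta',\epsilon)$ \emph{resolvable} if $\theta<\theta'$ and $C_\epsilon(\theta,\theta')>c$. For each resolvable triple, a test built for that triple separates the two neighborhoods with errors below $e^{-nc}$. Our aim is one estimator that separates all of them. We first show that the triples can be arranged on a line.

\begin{lemma}\label{LEM:order}
Any finite collection of resolvable triples with positive levels can be numbered so that, with $\xi_i=(\theta_i,\epsilon_i)$ and $\zeta_i=(\theta_i',\epsilon_i)$, we have $\xi_i\prec\zeta_j$ whenever $i\le j$.
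\end{lemma}
\pf Draw an arrow $p\to q$ between triples if $\xi_p\not\prec\zeta_q$. There are no loops. Suppose that there is a cycle, and take a shortest one. Let $p$ have the largest level in it, with neighbors $o\to p\to q$, where possibly $o=q$.

If $\xi_o\prec\zeta_q$, then Lemma \ref{LEM:exchange}, applied to $(\xi_o,\zeta_q)$ and $(\xi_p,\zeta_p)$, gives $\xi_o\prec\zeta_p$ or $\xi_p\prec\zeta_q$. Both are false. So $o\to q$, which produces a shorter cycle or a loop. The graph is therefore acyclic, and its vertices can be numbered so that every arrow points to a smaller number. \epf

Let $\Theta_0\subset\Theta$ and $\mathcal E\subset[0,1/2)$ be nonempty finite sets, with $0\in\mathcal E$. Let $N$ be the number of resolvable triples in $\Theta_0^2\times\mathcal E$, and put
$$
K=|\mathcal E|\,\lceil\log_2(N+1)\rceil .
$$
Write $\KL(\vartheta,\theta)=\int f_\vartheta\log(f_\vartheta/f_\theta)$, which increases as either argument moves away from the other. Let $J_\theta$ be the interval $\{\vartheta\in\Theta:\KL(\vartheta,\theta)\le c+1/n\}$.

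\begin{theorem}\label{THM:global}
For every $n\ge1$ and $c>0$ there is an estimator $\hat\theta$ with the following properties.
\begin{enumerate}
\item[(a)] For every resolvable $(\theta,\theta',\epsilon)\in\Theta_0^2\times\mathcal E$ there is a number $\theta^*$ such that
\begin{align*}
P_G(\hat\theta\ge\theta^*)&\le Ke^{-nc}\quad\mbox{for all }G\in\N(\vartheta,\epsilon),\ \vartheta\le\theta,\\
P_G(\hat\theta\le\theta^*)&\le Ke^{-nc}\quad\mbox{for all }G\in\N(\vartheta,\epsilon),\ \vartheta\ge\theta'.
\end{align*}
\item[(b)] For every $\theta\in\Theta_0$, we have $P_\vartheta(\hat\theta>\sup J_\theta)\le Ke^{-nc}$ if $\vartheta\le\theta$, and $P_\vartheta(\hat\theta<\inf J_\theta)\le Ke^{-nc}$ if $\vartheta\ge\theta$.
\end{enumerate}
\end{theorem}

Part (a) says that the guaranteed overshoot at $\theta$ and the guaranteed undershoot at $\theta'$ add up to at most $\theta'-\theta$. Part (b) says that on clean data $\hat\theta$ obeys the usual Chernoff bound for the MLE, apart from the factor $K$ and the term $1/n$.

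\medskip
\pf[Proof of (a)] Call the resolvable triples of level $0$ \emph{clean}. By Lemma \ref{LEM:basic}(4), we may replace their level by one small positive number and keep them resolvable. This only enlarges the neighborhoods. Number all $N$ triples as in Lemma \ref{LEM:order}.

For each $m\in\{1,\dots,N\}$ we define a test. For each level occurring among $\xi_1,\dots,\xi_m$, keep the hypothesis of that level with the largest parameter. For each level occurring among $\zeta_m,\dots,\zeta_N$, keep the one with the smallest parameter. Every kept $\xi$ and kept $\zeta$ satisfy $\xi\prec\zeta$. Let $L_{\xi\zeta}$ be the corresponding sum in Lemma \ref{LEM:basic}(1). Test $m$ answers ``left'' if
$$
\min_\xi\max_\zeta L_{\xi\zeta}<0,
$$
and ``right'' otherwise.

Let $G\in\N(\vartheta,\epsilon_i)$ with $\vartheta\le\theta_i$ and $i\le m$. The answer ``right'' requires $L_{\xi\zeta}\ge0$ for the kept $\xi$ of level $\epsilon_i$ and some kept $\zeta$. It therefore has probability at most $|\mathcal E|e^{-nc}$. Now let $G\in\N(\vartheta,\epsilon_i)$ with $\vartheta\ge\theta_i'$ and $i\ge m$. The answer ``left'' requires $L_{\xi\zeta}<0$ for the kept $\zeta$ of level $\epsilon_i$ and some kept $\xi$, so the same bound holds.

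Select $\hat m\in\{0,\dots,N\}$ by binary search, reading the answer ``right'' of test $m$ as $\hat m\ge m$. The search path leading to $i-1$ is nonrandom and contains at most $\lceil\log_2(N+1)\rceil$ tests. If $\hat m\ge i$, then some test $m\ge i$ on this path has answered ``right''. Similarly, if $\hat m<i$, then some test $m\le i$ on the path leading to $i$ has answered ``left''. Hence, for $G\in\N(\vartheta,\epsilon_i)$,
\begin{equation}\label{EQ:search}
P_G(\hat m\ge i)\le Ke^{-nc}\ \mbox{ if }\vartheta\le\theta_i,\qquad P_G(\hat m<i)\le Ke^{-nc}\ \mbox{ if }\vartheta\ge\theta_i'.
\end{equation}
So (a) holds for $\hat\theta=\vartheta_{\hat m}$, for any $\vartheta_0<\dots<\vartheta_N$, with $\theta^*$ between $\vartheta_{i-1}$ and $\vartheta_i$.

\medskip
\pf[Proof of (b)] It remains to choose the values $\vartheta_m$. Let $l_m$ be the least point of $\Theta_0$ that exceeds $\theta_i$ for every clean triple with $i\le m$. Let $u_m$ be the greatest point of $\Theta_0$ that is less than $\theta_j'$ for every clean triple with $j>m$. Both are nondecreasing in $m$, and so is the number $\vartheta_m$ defined by
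$$
\Lambda'(\vartheta_m)=\int_0^1\Lambda'\big(l_m+v(u_m-l_m)\big)\,dv .
$$
If $l_m<u_m$, then $(l_m,u_m,0)$ is not resolvable, since its index could be neither at most $m$ nor greater than $m$. Direct maximization then gives
$$
\KL(\vartheta_m,l_m)=\KL(\vartheta_m,u_m)=\Ch(f_{l_m},f_{u_m})\le c .
$$
If $l_m\ge u_m$, then $u_m\le\vartheta_m\le l_m$. In both cases, $\vartheta_m<\sup J_\theta$ for all $\theta\ge l_m$, and $\vartheta_m>\inf J_\theta$ for all $\theta\le u_m$. Perturb the $\vartheta_m$ so that they increase strictly and these inequalities remain true for $\theta\in\Theta_0$.

Now $\hat\theta>\sup J_\theta$ implies $l_{\hat m}>\theta$. This implies $\hat m\ge i$, where $i$ is the least index of a clean triple with $\theta_i\ge\theta$. So (\ref{EQ:search}) applies. The other side is symmetric. \epf

The finite sets disappear in the limit, and the exponent is then exact.

\begin{corollary}\label{COR:exponent}
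For every $c>0$ there is a sequence of estimators $\hat\theta_n$ with the following property. For every $\epsilon\in[0,1/2)$ and all $\theta<\theta'$ with $C_\epsilon(\theta,\theta')>c$, there are numbers $\theta_n^*$ such that
\begin{equation}\label{EQ:sep}
\sup_{G\in\N(\theta,\epsilon)}P_G(\hat\theta_n\ge\theta_n^*)+\sup_{G\in\N(\theta',\epsilon)}P_G(\hat\theta_n\le\theta_n^*)\le e^{-nc+o(n)} .
\end{equation}
Also, $P_\theta(\KL(\hat\theta_n,\theta)>c')\le e^{-nc+o(n)}$ for all $\theta$ and all $c'>c$. Conversely, if $C_\epsilon(\theta,\theta')<c$, then no sequence of estimators satisfies (\ref{EQ:sep}), even one that depends on $\epsilon$, $\theta$ and $\theta'$.
\end{corollary}
\pf Let $\Theta_0$ and $\mathcal E$ consist of the first $n$ terms of dense sequences, the latter starting at $0$. Then $K=O(n\log n)$. Let $(\theta,\theta',\epsilon)$ be resolvable. By Lemma \ref{LEM:basic}, for large $n$ these sets contain a resolvable triple whose parameters lie in $[\theta,\theta']$ and whose level is at least $\epsilon$. Theorem \ref{THM:global}(a) then gives (\ref{EQ:sep}).

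If $\vartheta>\theta$ solves $\KL(\vartheta,\theta)=c'$, then for large $n$ some $\theta_1\in\Theta_0$ slightly above $\theta$ has $\sup J_{\theta_1}<\vartheta$. Theorem \ref{THM:global}(b) then bounds $P_\theta(\hat\theta_n>\vartheta)$, and the lower side is symmetric. The converse is Chernoff's theorem for a pair from the two neighborhoods with $\Ch(g,g')<c$. \epf

For the normal mean, neither a parameter grid nor a search is needed.

\begin{corollary}\label{COR:normal}
Let $F_\theta=N(\theta,1)$. Let $\epsilon_1,\dots,\epsilon_k\in[0,1/2)$ and $d_1,\dots,d_k>0$ satisfy $C_{\epsilon_i}(-d_i,d_i)>c$. Then there is a translation equivariant estimator such that, for all $n$, $i$, $\theta$ and $G\in\N(\theta,\epsilon_i)$,
$$
P_G(|\hat\theta-\theta|>d_i)\le2k\,e^{-nc}.
$$
\end{corollary}
\pf As before, we may assume that all levels are positive. By reflection, the two alternatives in the conclusion of Lemma \ref{LEM:exchange} are equivalent here. So $(-d_i,\epsilon_i)\prec(d_j,\epsilon_j)$ for all $i,j$. Let $\ell_{ij}$ belong to this pair, and let $T_{ij}$ be the midpoint of the set of solutions $T$ of $\sum_l\ell_{ij}(X_l-T)=0$.

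By Lemma \ref{LEM:basic}(1), $P_G(T_{ij}>\theta+d_i)\le e^{-nc}$ on $\N(\theta,\epsilon_i)$, and $P_G(T_{ij}<\theta-d_j)\le e^{-nc}$ on $\N(\theta,\epsilon_j)$. Take $\hat\theta=\min_i\max_jT_{ij}$. For every $q$ we have $\min_iT_{iq}\le\hat\theta\le\max_jT_{qj}$, and a union bound finishes the proof. \epf

Here $C_0(-d,d)=d^2/2$ is the exponent of the sample mean. By Chernoff's theorem, no estimator attains exponent $c$ uniformly with a half-width $d$ for which $C_\epsilon(-d,d)<c$. So all the optimal half-widths are attained together.

\section{Asymptotic Properties under General Discrete Models}\label{SEC:asymp}

We now leave the exponential families and consider errors that shrink with $n$. We assume the following.
\begin{enumerate}
\item[(A1)] $\Theta$ is a compact interval, the model is identifiable, and the $f_\theta$ are positive on a common countable sample space $\chi$.
\item[(A2)] The map $\theta\mapsto f_\theta^{1/2}$ is continuously differentiable into $\ell_2(\chi)$, with derivative $\frac12u_\theta f_\theta^{1/2}$, and $I(\theta)=E_\theta u_\theta^2>0$.
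\end{enumerate}
Then $\theta\mapsto f_\theta$ is continuously differentiable into $\ell_1(\chi)$, and $E_\theta u_\theta=0$. We often omit $\theta$ from the notation.

For $s,s'>0$, define $\omega=\omega(s,s')$, thresholds $a<b$ and $Y=[u]_a^b$ by
\begin{equation}\label{EQ:omega}
\omega\,E(u-b)_+=s,\qquad \omega\,E(a-u)_+=s',\qquad\omega\,\sd(Y)=2 .
\end{equation}
The first two equations make $b$ increase and $a$ decrease with $\omega$, from $a>b$ for small $\omega$ to $a<b$ for large $\omega$. Widening $[a,b]$ cannot reduce $\sd(Y)$. So on the range where $a<b$, the product $\omega\sd(Y)$ increases strictly from $0$ to $\infty$, and (\ref{EQ:omega}) has a unique solution. By (A2) and dominated convergence, this solution is continuous in $(s,s',\theta)$. Put
$$
\psi=\frac{Y-EY}{E(Yu)},\qquad\sigma=\sd(\psi),\qquad\gamma_+=\sup\psi,\qquad\gamma_-=-\inf\psi .
$$
The last three quantities are positive and continuous in $(s,s',\theta)$. Finally, let $\Omega(s)=\omega(s,s)$ and $\Omega(0)=2I^{-1/2}$. We will see that $\eta\,\Omega(\epsilon/\eta)$ is the minimax length of the error interval when $\epsilon$ is known.

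\begin{lemma}\label{LEM:local}
\begin{enumerate}
\item Every bounded $\varphi$ with $E\varphi=0$ and $E(\varphi u)=1$ satisfies $\omega(s,s')\le2\sd(\varphi)+s\sup\varphi-s'\inf\varphi$, with equality exactly when $\varphi=\psi$. The gradient of $\omega$ is $(\gamma_+,\gamma_-)$.
\item $\gamma_+$ is nondecreasing in $s'$, and $\gamma_-$ is nondecreasing in $s$.
\item $\sigma\ge I^{-1/2}$, $\Omega'(s)\ge2/E|u|$ and $\Omega(s)\le2(1+s)/E|u|$. Also, $\Omega(s)\downarrow\Omega(0)$ as $s\downarrow0$, uniformly in $\theta$.
\end{enumerate}
\end{lemma}
\pf Since $u=Y+(u-b)_+-(a-u)_+$,
$$
\omega=\omega\,{\rm Cov}(\varphi,Y)+\omega\,E[\varphi\,(u-b)_+]-\omega\,E[\varphi\,(a-u)_+].
$$
The Cauchy--Schwarz inequality and (\ref{EQ:omega}) give the inequality and its equality case. Thus $\omega$ is a minimum of affine functions with the continuous supergradient $(\gamma_+,\gamma_-)$. This proves part 1.

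Increase $s'$ with $s$ fixed. Then $\omega$ increases, so by (\ref{EQ:omega}) $b$ increases and $\sd(Y)$ decreases. Hence $a$ increases too. Now
$$
\frac1{\gamma_+}=-\frac{E[u\,(b-Y)]}{E(b-Y)} .
$$
For $z<b$, the weight $b-[z]_a^b$ has logarithmic derivative $-\mathbf 1\{z>a\}/(b-z)$, which is nondecreasing in $a$ and $b$. As in Lemma \ref{LEM:cross}, the weighted mean of $u$ does not decrease, and so neither does $\gamma_+$. The claim for $\gamma_-$ is symmetric.

The identity $E(\psi u)=1$ gives $\sigma\ge I^{-1/2}$ and $1\le\frac12(\gamma_++\gamma_-)E|u|$. The upper bound on $\Omega$ is part 1 with $\varphi=({\rm sgn}\,u-E\,{\rm sgn}\,u)/E|u|$. Lastly, $\sd(Y)\le I^{1/2}$ gives $\Omega(s)\ge\Omega(0)$, so $E|u-Y|=2s/\Omega(s)\to0$ as $s\to0$. Fatou's lemma then gives $\sd(Y)\to I^{1/2}$. Uniformity follows from Dini's theorem. \epf

Fix a tolerance $\tau\in(0,1)$ and put $\bar s=1/\tau$. We split $\Omega$ into an overshoot and an undershoot by
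$$
\rho_\pm(s)=I^{-1/2}+\int_0^s\gamma_\pm(v\wedge\bar s,\,v\wedge\bar s)\,dv .
$$
Inequality (\ref{EQ:potential}) below is the local form of the exchange inequality.

\begin{lemma}\label{LEM:rho}
We have $\rho_++\rho_-=\Omega$ on $[0,\bar s]$, and $\rho_++\rho_-\le(1+\tau)\Omega$ everywhere. Moreover,
\begin{equation}\label{EQ:potential}
\omega(s,s')\le\rho_+(s)+\rho_-(s')\qquad\mbox{for }0<s,s'\le\bar s .
\end{equation}
The functions $\rho_\pm(s)/(1+s)$ extend to positive continuous functions of $(s,\theta)\in[0,\infty]\times\Theta$.
\end{lemma}
\pf The identity follows from $\Omega'=\gamma_++\gamma_-$. Since $\Omega(s)=2\sigma+s\Omega'(s)$, the slope of $\rho_++\rho_-$ at any $s>\bar s$ is
$$
\Omega'(\bar s)\le\frac{\Omega(\bar s)}{\bar s}\le\frac{2(1+\tau)}{E|u|}\le(1+\tau)\Omega'(s).
$$
For $s\ge s'$, Lemma \ref{LEM:local}(2) gives
$$
\omega(s,s')=\Omega(s')+\int_{s'}^s\gamma_+(v,s')\,dv\le\Omega(s')+\int_{s'}^s\gamma_+(v,v)\,dv=\rho_+(s)+\rho_-(s').
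$$
The case $s\le s'$ is symmetric. For the last claim, the integrands are positive and jointly continuous for $v>0$, and constant for $v\ge\bar s$. Their integrals over $[0,s]$ are at most $\Omega(s)-\Omega(0)$ for $s\le\bar s$, and this tends to zero uniformly as $s\to0$. \epf

We can now state the main theorem of this section. Recall that $\eta=\sqrt{2\log(1/\delta)/n}$.

\begin{theorem}\label{THM:local}
Assume (A1) and (A2). Fix $\tau\in(0,1)$, and let $\tilde\theta_n$ be any estimator that is $\sqrt n$-consistent at the model. There is an $\eta_0>0$ and, for all $n$ and $\delta$ with $\max(\delta,\eta)\le\eta_0$, an estimator $\hat\theta_n$ not depending on $\epsilon$, such that the following hold.
\begin{enumerate}
\item[(a)] For all $\theta\in\Theta$, all $\epsilon\in[0,\eta_0]$ and all $G\in\N(\theta,\epsilon)$, with $s=\epsilon/\eta$,
$$
P_G\left\{-(1+\tau)\,\eta\,\rho_-(s)\le\hat\theta_n-\theta\le(1+\tau)\,\eta\,\rho_+(s)\right\}\ge1-\delta .
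$$
This interval has length at most $(1+\tau)^2\eta\,\Omega(\epsilon/\eta)$.
\item[(b)] If $\delta=\delta_n\to0$ and $\eta\to0$, then $P_\theta(\hat\theta_n=\tilde\theta_n)\to1$. In particular, if $\tilde\theta_n$ is efficient, then $\sqrt n(\hat\theta_n-\theta)\to N(0,I^{-1})$ in distribution at the model.
\item[(c)] Let $\theta$ be an interior point, let $\delta,\eta,\epsilon\to0$ as $n\to\infty$, and put $h=(1-\tau)\eta\,\Omega(\epsilon/\eta)$. For large $n$, there is no estimator $T$, even one depending on $\epsilon$, and no interval $J$ of length less than $h$, such that $P_G(T-\vartheta\in J)\ge1-\delta$ for $\vartheta\in\{\theta,\theta+h\}$ and all $G\in\N(\vartheta,\epsilon)$.
\end{enumerate}
\end{theorem}

\pf[Proof of the error bound (a)] By Lemma \ref{LEM:rho}, there is a $\rho_0\in(0,1]$ with $\rho_\pm(s)\ge\rho_0(1+s)$ for all $s$ and $\theta$. Put $\beta=\tau\rho_0/12$. Let $s_i=i\bar s/k$ for $0\le i\le k$, with $k$ so large that $\rho_\pm(s_i)-\rho_\pm(s_{i-1})\le\beta$ for all $i$ and $\theta$.

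For $\vartheta\in\Theta$ and $1\le i,j\le k$, let $\psi_{ij}$, $\sigma_{ij}$ and $\gamma^\pm_{ij}$ be computed at $(s_i,s_j)$ and $\vartheta$. By compactness, $|\psi_{ij}|\le B_0$ for a constant $B_0$. The function $m_{ij}(\theta)=E_\theta\psi_{ij}$ has value $0$ and derivative $1$ at $\vartheta$. By uniform continuity there is a $d_0>0$ such that $|\theta-\vartheta|\le d_0$ implies
$$
|m_{ij}(\theta)|\le\beta,\qquad\left|\frac1{m_{ij}'(\theta)}-1\right|\le\frac{\beta}{B_0+3},\qquad E_\theta\psi_{ij}^2\le(\sigma_{ij}+\beta)^2,
$$
and $|\rho_\pm(s;\theta)-\rho_\pm(s;\vartheta)|\le\beta(1+s)$ for all $s$. Restrict $m_{ij}$ to these $\theta$, and extend it to the real line with slope one. With $\rho_\pm$ evaluated at $\vartheta$, define
\begin{gather*}
T_{ij}=m_{ij}^{-1}\Big(\sum_xr_n(x)\psi_{ij}(x)\Big),\qquad c_{ij}=\rho_+(s_i)-\sigma_{ij}-s_i\gamma_{ij}^+,\\
T^\vartheta=\min_i\max_j\,(T_{ij}+\eta\,c_{ij}).
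\end{gather*}

Let $|\theta-\vartheta|\le d_0$ and $G\in\N(\theta,s\eta)$ with $s\eta\le\eta_0$. Then $E_G\psi_{ij}-m_{ij}(\theta)$ lies between $-s\eta(\gamma^-_{ij}+\beta)$ and $s\eta(\gamma^+_{ij}+\beta)$. For small $\eta_0$, the standard deviation of $\psi_{ij}$ under $G$ is at most $\sigma_{ij}+2\beta$. By Bernstein's inequality, the sample mean of $\psi_{ij}$ is then within $\eta(\sigma_{ij}+3\beta)$ of $E_G\psi_{ij}$, except with probability $2\delta^{1+\beta'}$. Here $\beta'>0$ depends only on $\beta$ and $B_0$, once $\eta_0$ is small. So, with probability at least $1-2k^2\delta^{1+\beta'}$, for all $i$ and $j$,
\begin{equation}\label{EQ:Tij}
-\sigma_{ij}-s\gamma_{ij}^--4\beta(1+s)\le\frac{T_{ij}-\theta}{\eta}\le\sigma_{ij}+s\gamma_{ij}^++4\beta(1+s).
\end{equation}

Let $q\ge1$ be the least index with $s_q\ge s$, or $q=k$ if $s>\bar s$. For all $i$ and $j$,
\begin{align*}
c_{qj}+\sigma_{qj}+s\gamma_{qj}^+&=\rho_+(s_q)+(s-s_q)\gamma^+_{qj}\ \le\ \rho_+(s)+\beta,\\
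c_{iq}-\sigma_{iq}-s\gamma_{iq}^-&=\rho_+(s_i)-\omega(s_i,s_q)-(s-s_q)\gamma_{iq}^-\\
&\ge-\rho_-(s_q)-(s-s_q)\gamma_{iq}^-\ \ge\ -\rho_-(s)-\beta .
\end{align*}
The middle inequality is (\ref{EQ:potential}). The other two follow from the choice of $k$ when $s\le\bar s$. When $s>\bar s$, they follow from $\gamma^+_{kj}\le\gamma^+_{kk}$ and $\gamma^-_{ik}\le\gamma^-_{kk}$. Now
$$
\min_i(T_{iq}+\eta c_{iq})\le T^\vartheta\le\max_j(T_{qj}+\eta c_{qj}).
$$
Hence (\ref{EQ:Tij}) implies
\begin{equation}\label{EQ:Tv}
-\rho_-(s;\theta)-6\beta(1+s)\le\frac{T^\vartheta-\theta}{\eta}\le\rho_+(s;\theta)+6\beta(1+s).
\end{equation}

We choose $\vartheta$ from the data. By (A1) and continuity, there is a $\kappa>0$ such that $\|f_\theta-f_\vartheta\|_2\le3\kappa$ implies $|\theta-\vartheta|\le d_0$. Let $\Theta_1\subset\Theta$ be a finite set whose densities form a $\kappa$-net of the model in $\ell_2$. Let $\hat\vartheta$ minimize $\|r_n-f_\vartheta\|_2$ over $\Theta_1$; this is a discretized MSDE with $\alpha=1$. By the bounded differences inequality,
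$$
\|r_n-f_\theta\|_2\le2\epsilon+n^{-1/2}+\eta
$$
with probability at least $1-e^{-n\eta^2}=1-\delta^2$. For small $\eta_0$ the right side is at most $\kappa$, and then $|\hat\vartheta-\theta|\le d_0$. So (\ref{EQ:Tv}) holds for $T^{\hat\vartheta}$, except with probability at most $\delta^2+2k^2|\Theta_1|\delta^{1+\beta'}$. This is at most $\delta$ for small $\eta_0$.

Finally, set $\hat\theta_n=\tilde\theta_n$ if $|\tilde\theta_n-T^{\hat\vartheta}|\le6\beta\eta$, and $\hat\theta_n=T^{\hat\vartheta}$ otherwise. Since $12\beta(1+s)\le\tau\rho_\pm(s)$, part (a) follows.

\medskip
\pf[Proof of efficiency (b)] At the model, $P_\theta(|\hat\vartheta-\theta|\le d_0)\to1$. For each of the finitely many $\vartheta\in\Theta_1$ within $d_0$ of $\theta$, we have $T_{ij}-\theta=O_P(n^{-1/2})=o_P(\eta)$. Take $s=0$ in the inequalities for the $c_{ij}$ above and use $\sigma_{ij}\ge\rho_\pm(0)$. This gives $c_{1j}\le\beta$ and $c_{i1}\ge-\beta$. Hence $|T^{\hat\vartheta}-\theta|\le\beta\eta+o_P(\eta)$. Since also $\tilde\theta_n-\theta=o_P(\eta)$, part (b) follows.

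\medskip
\pf[Proof of the lower bound (c)] Suppose that $T$ and $J$ exist for infinitely many $n$. The intervals $\theta+J$ and $\theta+h+J$ are disjoint. So any densities $g$ and $g'$ from the two neighborhoods satisfy
\begin{equation}\label{EQ:overlap}
\sum_{\chi^n}\min\{g^{\otimes n},(g')^{\otimes n}\}\le2\delta .
\end{equation}
Pass to a subsequence on which $\epsilon/\eta\to s\in[0,\infty]$. By Lemma \ref{LEM:local}(3), $h\le2(1-\tau)(\epsilon+\eta)/E|u|\to0$.

If $s=\infty$, then $\sum_x\max(f_\theta,f_{\theta+h})=1+\frac12hE|u|(1+o(1))\le1+\epsilon$ eventually. The neighborhoods then intersect, contradicting (\ref{EQ:overlap}).

If $s<\infty$, let $\omega,a,b,Y$ belong to $(s,s)$. For $s=0$, take $\omega=\Omega(0)$, $a=-\infty$, $b=\infty$ and $Y=u$. In either case $EY=0$ and $EY^2=4/\omega^2$. Put $\epsilon^*=hs/\omega$, which is eventually at most $\epsilon$, and
$$
g=(1-\epsilon^*)f_\theta+h(u-b)_+f_\theta,\qquad g'=(1-\epsilon^*)f_{\theta+h}+h(a-u)_+f_\theta .
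$$
These densities belong to the two neighborhoods. The functions $v_n=(\sqrt{g'}-\sqrt g)/h$ converge pointwise to $\frac12Yf_\theta^{1/2}$. They are eventually bounded in absolute value by
$$
|f_{\theta+h}^{1/2}-f_\theta^{1/2}|/h+|u-Y|f_\theta^{1/2},
$$
which converges in $\ell_2$. So $v_n$ converges in $\ell_2$ too, and $\|v_n\|_2^2\to\omega^{-2}$.

Let $\ell=\log(g'/g)$ and $\chi_n=\{x:|\ell(x)|\le1\}$. Note that $\ell\to0$ pointwise. Outside $\chi_n$, the sum $g+g'$ is at most a constant times $h^2v_n^2$. Hence $\sum_{x\notin\chi_n}(g+g')=o(h^2)$, and
$$
Z_n:=\sum_{\chi_n}\sqrt{gg'}=1-\frac{h^2}{2\omega^2}(1+o(1))=1-\frac{(1-\tau)^2\eta^2}{2}(1+o(1)).
$$
On $\chi_n$ we have $\sqrt{gg'}\,\ell^2\le4h^2v_n^2$ and $|\sqrt{gg'}\,\ell-(g'-g)|\le\sqrt{gg'}\,|\ell|^3$. Let $Q$ be the distribution $\sqrt{gg'}/Z_n$ on $\chi_n$. These bounds give $E_Q\ell^2=O(h^2)$ and $E_Q\ell=o(h^2)$. Since $n\eta^2\to\infty$, the sum $L=\sum_i\ell(X_i)$ has $E_Q|L|=o(n\eta^2)$. By Jensen's inequality, the left side of (\ref{EQ:overlap}) is at least
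$$
Z_n^n\,E_Qe^{-|L|/2}\ge Z_n^n\,e^{-E_Q|L|/2}=\delta^{(1-\tau)^2+o(1)} .
$$
This eventually exceeds $2\delta$, a contradiction. \epf

The two models of Ghosh (2015) illustrate the results. Both are exponential families, so Theorem \ref{THM:global} applies on their whole parameter spaces. Assumptions (A1) and (A2) hold on compact subintervals.

\bigskip\noindent
\textbf{Example 1: Poisson Model}\\
For the Poisson distribution with mean $\theta$, we have $u=x/\theta-1$ and $E|u|=2f_\theta(\lfloor\theta\rfloor)$. Hence $\Omega(0)=2\sqrt\theta$, and $\Omega(s)/s\to1/f_\theta(\lfloor\theta\rfloor)$ as $s\to\infty$. Take $\tilde\theta_n$ to be the sample mean. On clean data, $\hat\theta_n$ equals the sample mean with probability tending to one, and its error is at most $(1+\tau)\sqrt{2\theta\log(1/\delta)/n}$ with probability at least $1-\delta$. When $\epsilon$ is small but much larger than $\eta$, the error of the same estimator lies in an interval whose length is close to the least possible, $\epsilon/f_\theta(\lfloor\theta\rfloor)$.

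\bigskip\noindent
\textbf{Example 2: Geometric Model}\\
Let $f_\theta(x)=\theta(1-\theta)^{x-1}$ and $\theta=1/2$, so that $u=4-2x$ and $\Omega(0)=2^{-1/2}$. For an integer $j\ge2$, clipping $x-1$ to $[2^{1-j},j]$ changes its mean by $2^{-j}$ on each side. The clipped variable has variance
$$
V_j=2+2^{1-2j}-(2j+3)2^{-j}.
$$
So (\ref{EQ:omega}) gives $\Omega(s)=V_j^{-1/2}$ at $s=2^{1-j}V_j^{-1/2}$. The choices $j=4,3,2$ give $s=0.109$, $0.263$ and $0.816$.

\section{Comparison with the Minimum $S$-Divergence Estimators: Choice of Tuning Parameters}\label{SEC:tuning}

At the model, the MSDE has influence function
$$
\varphi_\alpha=\frac{uf^\alpha-E(uf^\alpha)}{E(u^2f^\alpha)},
$$
whatever the value of $\lambda$ (Ghosh et al., 2017). Table \ref{TAB:ratio} divides the length (\ref{EQ:line}) predicted by $\varphi_\alpha$ by the minimax length $\eta\Omega(s)$ from Example 2. The rows for the MSDE are first-order predictions, and are included only for comparison.

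\begin{table}[h]
\centering
\caption{Length of the error interval relative to the minimax length, for the Geometric$(1/2)$ model and $s=\epsilon/\eta$}
\label{TAB:ratio}
\smallskip
\begin{tabular}{l|ccccc}
\hline
 & $s=0$ & $s=0.109$ & $s=0.263$ & $s=0.816$ & $s\to\infty$\\
\hline
$\alpha=0$ & 1.00 & $\infty$ & $\infty$ & $\infty$ & $\infty$\\
$\alpha=0.1$ & 1.02 & 1.07 & 1.16 & 1.40 & 1.92\\
$\alpha=0.3$ & 1.10 & 1.04 & 1.03 & 1.05 & 1.16\\
$\alpha=0.5$ & 1.19 & 1.10 & 1.07 & 1.05 & 1.08\\
$\alpha=1$ & 1.34 & 1.22 & 1.17 & 1.11 & 1.05\\
\hline
Theorem \ref{THM:local}, as $\tau\to0$ & 1 & 1 & 1 & 1 & 1\\
\hline
\end{tabular}
\end{table}

Three points follow for the problem of tuning.
\begin{enumerate}
\item For a fixed influence function, the length (\ref{EQ:line}) is a straight line in $s$. By Lemma \ref{LEM:local}(1), it meets the concave curve $\eta\Omega(s)$ only where $\varphi=\psi$. In the Poisson and geometric models, optimality at $s=0$ forces $\varphi$ to be unbounded. So no choice of influence function is optimal at all levels.
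\item The estimator of Theorem \ref{THM:local} follows the whole curve, although it has the same limit distribution at the model as an efficient estimator. Lindsay (1994) and Ghosh (2015) observed that this first-order behavior need not predict robustness. For the high-probability error, Theorem \ref{THM:local} shows that full efficiency does not limit robustness at all.
\item The experimenter supplies a confidence level and does not have to guess the purity of the data. The size of the error still depends on $\epsilon$. Thus we do not obtain a confidence interval that adapts to $\epsilon$, which is a different problem with a real cost (Luo and Gao, 2024).
\end{enumerate}

\section{Conclusion}\label{SEC:concl}

In one-parameter models under gross errors, the error guaranteed with high probability involves no asymptotic trade-off between efficiency and robustness. The best guarantees for the different contamination levels are compatible, and one estimator attains them together. For exponential families this holds at the exact exponent and for every level below $1/2$. For general regular discrete models it holds locally, with the sharp constant.

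The results have definite limits. The estimators depend on the confidence level, and we make no claim about mean squared error or about exact optimality at a fixed $\delta$. The proofs use the facts that contamination only adds mass and that the parameter is a scalar. It remains open to determine the models with nuisance parameters in which an exchange inequality holds.

\end{document}
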